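# The Exact Consistency–Robustness Region of Online Conversion with Many Predictions and Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Lee, Hajiesmaili, Wierman and Tsang determined the optimal trade-off between consistency and robustness for 1-max-search and one-way trading, given one prediction of the maximum price and no bound on the horizon. We determine the entire achievable region for any number of predictions, each with its own consistency target, for every horizon and every lot size. One algorithm attains all of it. For one-way trading, the region is described by a single concave maximization, and it does not shrink when the predictions are replaced by arbitrary untrusted trading strategies. With one prediction, we obtain a closed form that strictly improves the known curve at every finite horizon. With a fixed number $k\ge2$ of equally trusted predictions and price fluctuation $\theta$, the best robustness compatible with optimal consistency is $\Theta(\theta^{1/k})$, and we give its exact value.

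## 1 Introduction

In online conversion, a trader sells an asset at prices that are revealed one at a time from an interval $[L,U]$. The asset is indivisible in 1-max-search and arbitrarily divisible in one-way trading. El-Yaniv et al. [1] found the optimal competitive ratios of both problems in terms of $\theta=U/L$, and al-Binali [2] studied how to exchange some worst-case protection for a reward when a forecast comes true. In current terminology [3, 4], the ratio under a correct prediction is the *consistency* $\eta$, and the ratio under an arbitrary prediction is the *robustness* $\gamma$.

Sun et al. [5] proved that, with one prediction of the maximum price, the optimal trade-off is $\eta\gamma=\theta$ for 1-max-search and

$$
\frac1\gamma\ln\frac{\theta-1}{\gamma-1}+\Big(\frac1\eta-\frac1\gamma\Big)\frac{\theta}{\theta-1}=1 \tag{1}
$$

for one-way trading. Lee et al. [6] extended this to selling or buying any number of lots. Lechowicz et al. [7] obtained an optimal trade-off against one black-box advisor in a buying problem with switching costs. Elenter et al. [8] gave a feasibility test for error profiles around one prediction, and an adaptive algorithm that can receive the prediction during its run. For 1-max-search, Benomar et al. [9] added smoothness, and Li et al. [10] obtained optimality for each value of the prediction.

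These trade-offs concern one source of advice and do not use a bound on the number of prices. In practice, a trader may have several conflicting forecasts and a known deadline. Known horizons are treated without price predictions in [1, 11]. Multiple predictions have been studied for rent-or-buy, covering and metrical problems [12, 13, 14]. To our knowledge, the following question has remained open: *which guarantees can a trader give simultaneously to $k$ untrusted predictions and to the worst case, over at most $N$ prices?*

**Contributions.** We answer this question exactly. Theorems 3.5 and 3.6 give the achievable targets $(\eta_1,\dots,\eta_k,\gamma)$, and Theorem 4.1 shows that no others are achievable. The trade-offs of [5, 6] are the case $k=1$, $N=\infty$. For one-way trading, the characterization has the following consequences.

- **Finite horizons.** For one prediction, the logarithm $\ln y$ in (1) is replaced by the smaller quantity $N(1-y^{-1/N})$.
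- **Equally trusted predictions.** With one prediction, optimal consistency forces the trivial robustness $\theta$. With $k\ge2$ predictions, the best robustness at optimal consistency is asymptotic to $k(\theta/(k-1))^{1/k}$.
- **Unequally trusted predictions.** Two consistency targets are compatible exactly when $\arccos\eta_1^{-1/2}+\arccos\eta_2^{-1/2}\ge\arccos\theta^{-1/2}$.
- **Arbitrary advisors.** The same region is achievable against $k$ arbitrary trading strategies.

The trading rule is the threat-based principle of [1], also used in [2, 8, 15], applied to several targets at once. The new work is to find its worst case over all predictions and all orders in which their prices can appear. Two exchange arguments show that, for one-way trading, one order is always worst. It begins with the second most trusted prediction, continues in decreasing order of trust, and ends with the most trusted prediction.

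## 2 Problem statement and a common algorithm

**Conversion with several predictions.** Scale prices so that $L=1$ and $U=\theta>1$. The trader holds one unit and sees prices $v_1,\dots,v_T\in[1,\theta]$. It knows a bound $N\in\{2,3,\dots,\infty\}$ on $T$. It is told when the last price arrives and must then sell what remains.

The unit consists of $m\in\{1,2,\dots,\infty\}$ equal lots. Put $\delta=1/m$. Each sale $x_t$ lies in $\mathcal X=\{0,\delta,2\delta,\dots\}$ if $m<\infty$, and in $\mathcal X=[0,\infty)$ if $m=\infty$, in which case $\delta=0$. Write $\mathrm{ALG}=\sum_t x_tv_t$ and $V=\max_t v_t$.

The trader receives predictions $P_1,\dots,P_k\in[1,\theta]$ and has targets

$$1\le\eta_1\le\dots\le\eta_k\le\gamma\le\theta .$$

An algorithm *meets the targets* if, on every instance,

$$\mathrm{ALG}\ge V/\gamma,\qquad\text{and}\qquad \mathrm{ALG}\ge V/\eta_j\ \text{ whenever }V=P_j .$$

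The targets are *achievable* if a deterministic online algorithm meets them for every choice of predictions. We set $\eta_i=\gamma$ for all $i>k$.

**A normal form.** Put $z_t=v_t-1\in[0,Z]$, where $Z=\theta-1$. We also call $z_t$ a price, and we call $\sum_t x_tz_t=\mathrm{ALG}-1$ the *gain*. The inequality $\mathrm{ALG}\ge v/\eta_i$ says that the gain is at least

$$h_i(z)=a_iz-d_i,\qquad a_i=1/\eta_i,\quad d_i=1-1/\eta_i .$$

Our theorems use only the following properties, for some constant $\sigma$:

$$a_i=1-\sigma d_i>0,\qquad 0\le d_1\le d_2\le\cdots,\qquad 1+\sigma Z>0. \tag{2}$$

They therefore hold for each of the three objectives below. (Lan [16] also treats ratios and regret together, without predictions.)

| Objective | $z$ | $Z$ | $\sigma$ | $d_i$ |
|---|---|---|---|---|
| Selling, ratio $\eta_i$ | $v/L-1$ | $\theta-1$ | $1$ | $1-1/\eta_i$ |
| Buying, ratio $\eta_i$, minimum price predicted | $1-v/U$ | $1-1/\theta$ | $-1$ | $\eta_i-1$ |
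| Selling, additive regret | $v-L$ | $U-L$ | $0$ | permitted regret |

We word all results, and state the closed forms, for the first row. By (2), each $h_i(z)=z-d_i(1+\sigma z)$ is increasing, and

$$z\ge h_1(z)\ge h_2(z)\ge\cdots\qquad\text{on }[0,Z].$$

**The algorithm.** We represent prediction $j$ by an expert who may *signal* at most once, after a price is revealed and before the trader acts.

> **Algorithm 1.** Start with gain $G=0$. At step $t$:
>
> 1. Let the *label* $i_t$ be the least index of an expert who signals now. If none does, let $i_t=k+t$.
> 2. Request the least $x_t\in\mathcal X$ with $G+x_tz_t\ge h_{i_t}(z_t)$. Sell this amount and add $x_tz_t$ to $G$.
> 3. If this is the last step, sell the remainder.

The labels in a run are distinct. If $z_t=0$, the request is $0$. The algorithm *overdraws* if its requests total more than $1$. If it does not overdraw, its final gain is at least $h_{i_t}(z_t)$ for every $t$, and so

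$$\mathrm{ALG}\ge V/\gamma,\qquad \mathrm{ALG}\ge v_t/\eta_j\ \text{ whenever expert }j\text{ signals at step }t. \tag{3}$$

Under the *exact rule*, expert $j$ signals at the first price equal to $P_j$. Under the *threshold rule*, it signals at the first price that is at least $P_j$. With either rule, (3) implies that the targets are met. The threshold rule also gives $\mathrm{ALG}\ge P_j/\eta_j$ whenever $V\ge P_j$.

## 3 Robustness and consistency

This section determines when Algorithm 1 cannot overdraw. The proofs are in Appendix A.

### 3.1 Warmup

Given two predictions, one could assign half of the asset to each and sell that half when the predicted price is reached. For predictions $(1,\theta)$ and prices $1,\theta$, this has ratio $2\theta/(\theta+1)$ although one prediction is correct. For predictions $(\theta,\theta)$ and prices $\theta-\varepsilon,1$, its ratio approaches $\theta$.

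Both numbers can be improved at once. Corollary 3.9 gives

$$\eta_1=\eta_2=\frac{2\sqrt\theta}{\sqrt\theta+1},\qquad \gamma=\frac{2\theta}{\sqrt\theta+1}.$$

The saving comes from counting every sale toward every target. However, the amount needed for one target then depends on which targets came before it, so the analysis must cover all orders of signalled and unsignalled steps.

### 3.2 A sufficient condition

The following object records a way of forcing the trader to sell too much.

**Definition 3.1 (Obstruction).** An *obstruction* is a finite list $(i_t,x_t,z_t)_{t=1}^n$ with $n\le N$, distinct positive integer labels $i_t$, amounts $x_t\in\mathcal X$ and prices $z_t>0$, such that $z_n\le Z$, $\sum_t x_t=1+\delta$, and

$$h_{i_t}(z_t)+\delta z_t>r_t:=\sum_{s\le t}x_sz_s\qquad(t=1,\dots,n). \tag{4}$$

Only the last price is required to be at most $Z$. This freedom lets us reorder the other entries.

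**Theorem 3.2.** *If Algorithm 1 overdraws, there is an obstruction all of whose label–price pairs occur in that run. Hence, if no obstruction exists, (3) holds for all prices and signals.*

The prices can be eliminated from the definition. For a label list $\pi=(i_1,\dots,i_n)$, call $x\in\mathcal X^n$ *admissible* if $\sum_t x_t=1+\delta$ and $x_t<a_{i_t}+\delta$ for all $t$. For such $x$, define

$$\rho_0=0,\qquad \zeta_t=\frac{\rho_{t-1}+d_{i_t}}{a_{i_t}+\delta-x_t},\qquad \rho_t=\rho_{t-1}+x_t\zeta_t,\qquad H(\pi,x)=\zeta_n. \tag{5}$$

**Lemma 3.3.**

*(a) Any obstruction can be turned into one with strictly increasing prices by deleting entries other than the last and transferring their amounts to remaining entries.*

*(b) An obstruction with label list $\pi$, of length at most $N$, and amounts $x$ exists if and only if $x$ is admissible and $H(\pi,x)<Z$.*

Let $\pi_{n,\ell}$ be the list $(1,\dots,n)$ with $\ell$ moved to the end. The next lemma is the main structural step.

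**Lemma 3.4 (Worst order).** *Suppose that an obstruction exists.*

*(a) If $m<\infty$, there is one with label list $\pi_{n,\ell}$, where $n=\min\{N,m+1\}$ and $\ell\le n$.*

*(b) If $m=\infty$, there is one with label list $\pi_{n,1}=(2,3,\dots,n,1)$ for some finite $n$ with $2\le n\le N$.*

An adjacent interchange sorts all entries except the last. Part (b) then requires exchanging the first and last labels, which does not always help the adversary. Its effect has the sign of a certain quadratic. When that quadratic is negative, the two labels form an obstruction on their own, in the desired order.

### 3.3 Search with finitely many lots

**Theorem 3.5.** *Let $m<\infty$ and $n=\min\{N,m+1\}$. Algorithm 1 guarantees (3) if*

$$Z\le Z^*:=\min_{\ell\le n}\ \min_{x\text{ admissible}}H(\pi_{n,\ell},x), \tag{6}$$

*where an empty minimum is $\infty$. The value $Z^*$ can be computed with $O(knm^2)$ arithmetic operations.*

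Thus only the $\min\{N,m+1\}$ most demanding targets matter. For 1-max-search, the only admissible vector is $(1,1)$, and (5) gives $H=\eta_1\eta_2-1$ in both orders. Condition (6) becomes $\eta_1\eta_2\ge\theta$. For $k=1$ we have $\eta_2=\gamma$, which recovers the result of [5]. Together with Theorem 4.1, it also shows that two equally trusted predictions cannot improve on the prediction-free ratio $\sqrt\theta$.

### 3.4 One-way trading

For finite $n\ge2$, define

$$
B_n=\sup_{0<z_2\le\dots\le z_n\le z_{n+1}=Z}\left\{\sum_{i=2}^n h_i(z_i)\Big(\frac1{z_i}-\frac1{z_{i+1}}\Big)+\frac{h_1(Z)}Z\right\}. \tag{7}
$$

A further variable equal to $Z$ contributes zero, so $B_n$ is nondecreasing in $n$. Put $B_\infty=\sup_nB_n$. Up to an additive constant, the objective in (7) equals

$$-\sum_{i=2}^n a_i\frac{z_i}{z_{i+1}}-\frac{d_2}{z_2}-\sum_{i=3}^n\frac{d_i-d_{i-1}}{z_i}.$$

Hence (7) is a concave maximization with linear constraints in the variables $\ln z_i$.

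**Theorem 3.6.** *Let $m=\infty$. If $B_N\le1$, Algorithm 1 guarantees (3).*

The same condition suffices for much more general advice. An *advisor* $j$ announces a sale $y_{j,t}\ge0$ at each step before the trader acts, with $\sum_t y_{j,t}=1$. It earns $\mathrm{ADV}_j=\sum_t y_{j,t}v_t$.

**Theorem 3.7.** *Let $m=\infty$ and $B_N\le1$. There is a deterministic algorithm that, for any $k$ advisors and on every instance, earns*

$$\mathrm{ALG}\ge\max\Big\{\frac{\mathrm{ADV}_1}{\eta_1},\dots,\frac{\mathrm{ADV}_k}{\eta_k},\frac V\gamma\Big\}.$$

For example, the advisors may be the optimal policies for $k$ competing stochastic models of the market.

We now evaluate the condition $B_N\le1$ in the main special cases. Necessity in the following corollaries comes from Theorem 4.1. Write

$$\Lambda_n(y)=n\,(1-y^{-1/n}),\qquad \Lambda_\infty(y)=\ln y .$$

**Corollary 3.8.** *Consider one-way trading with $\eta_1=\dots=\eta_k=\eta>1$.*

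*(a) For $k=1$, the targets are achievable if and only if*

$$\frac1\gamma\Lambda_N\Big(\frac{\theta-1}{\gamma-1}\Big)+\Big(\frac1\eta-\frac1\gamma\Big)\frac\theta{\theta-1}\le1. \tag{8}$$

*(b) For $2\le k<N$, they are achievable if and only if $f(z)\le1$ for all $z\in[\eta-1,\theta-1]$, where*

$$f(z)=\frac1\eta\Lambda_k\Big(\frac z{\eta-1}\Big)+\frac1\gamma\Lambda_{N-k}\Big(\frac{\theta-1}z\Big)-\Big(\frac1\eta-\frac1\gamma\Big)\Big(\frac1z-\frac1{\theta-1}\Big). \tag{9}$$

For finite $N$ and $y>1$, we have $\Lambda_N(y)<\ln y$. Thus (8) strictly improves every point of (1) other than the endpoint $(\eta,\gamma)=(1,\theta)$.

For $k\ge2$, let $\alpha_k\in(1,\theta)$ be the unique solution of $\Lambda_k\big(\frac{\theta-1}{\alpha-1}\big)=\alpha$. This is the optimal prediction-free ratio for $k$ trading periods [1].

**Corollary 3.9.** *For one-way trading with $2\le k<N$, the least achievable common consistency is $\alpha_k$. It is achievable with robustness $\gamma$ if and only if*

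$$\gamma\ge\gamma_k:=\frac{\theta\,\alpha_k}{1+(\theta-1)(1-\alpha_k/k)} .$$

*For fixed $k$ and $\theta\to\infty$, we have $\alpha_k\to k$ and $\gamma_k\sim k\,(\theta/(k-1))^{1/k}$.*

**Corollary 3.10.** *For one-way trading with $k=2$ and $\gamma=\theta$, the targets are achievable if and only if*

$$\arccos\eta_1^{-1/2}+\arccos\eta_2^{-1/2}\ge\arccos\theta^{-1/2}.$$

## 4 Pareto-optimality of the trade-off

The conditions of Section 3 are also necessary.

**Theorem 4.1.** *For $m<\infty$, the targets are achievable if and only if $Z\le Z^*$. For $m=\infty$, they are achievable if and only if $B_N\le1$, and this condition is necessary even for randomized algorithms judged by expected return. For finite $N$, both lower bounds hold when the trader knows that $T=N$.*

An advisor can sell everything at the first price that is at least $P_j$. So the condition in Theorem 3.7 is necessary as well.

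Targets outside the region may still be attainable for particular predictions. Algorithm 1 attains those too, which is a prediction-specific guarantee in the spirit of [8, 10].

**Theorem 4.2.** *Fix $m$, $N$, the targets and the predictions. If some deterministic online algorithm meets the targets for these predictions, then Algorithm 1 with the exact rule meets them.*

Both proofs use prices that rise and then crash, as in [1, 5].

**Definition 4.3 (Ladder).** A *ladder* consists of prices $0<y_1<\dots<y_q\le Z$, with $q\le N$, and distinct labels $i_1,\dots,i_q$. Predictions *match* the ladder if $P_{i_t}$ has normalized value $y_t$ whenever $i_t\le k$. The instance $\mathcal I_t$ is $y_1,\dots,y_t$, padded with zeros to length $N$, or to length $q+1$ if $N=\infty$.

Matching predictions exist because the labels are distinct. Suppose that an algorithm meets the targets for matching predictions, and let $u_t$ be its sale at step $t$ of $\mathcal I_q$. It cannot distinguish $\mathcal I_t$ from $\mathcal I_q$ during the first $t$ steps, and it gains nothing on $\mathcal I_t$ afterwards. The maximum price of $\mathcal I_t$ is $y_t$. Therefore

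$$G_t:=\sum_{s\le t}u_sy_s\ge h_{i_t}(y_t)\quad(t\le q),\qquad \sum_{t\le q}u_t\le1. \tag{10}$$

For a randomized algorithm, (10) holds with expected sales. We also use the following identity, valid for any numbers $u_s$ with the convention $1/y_{q+1}=0$:

$$\sum_{t=1}^q\Big(\sum_{s\le t}u_sy_s\Big)\Big(\frac1{y_t}-\frac1{y_{t+1}}\Big)=\sum_{s=1}^q u_s. \tag{11}$$

**Lemma 4.4.** *Let $(i_t,x_t,y_t)_{t=1}^q$ be an obstruction with strictly increasing prices. No deterministic algorithm meets the targets for predictions that match this ladder.*

*Proof.* Suppose that one does, and put $\Delta_t=\sum_{s\le t}(u_s-x_s)$. By (4), (10) and summation by parts,

$$-\delta y_t<G_t-r_t=\Delta_ty_t-\sum_{s<t}\Delta_s(y_{s+1}-y_s).$$

If $\Delta_s\ge0$ for all $s<t$, this gives $\Delta_t>-\delta$. It follows that $\Delta_t\ge0$, because $\Delta_t$ is a multiple of $\delta$ when $\delta>0$. By induction, $\Delta_q>-\delta$. Since $\sum_t x_t=1+\delta$, we get $\sum_t u_t>1$, contradicting (10). ∎

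**Proof of Theorem 4.1.** Sufficiency is given by Theorems 3.5 and 3.6.

Let $m<\infty$ and $Z>Z^*$. Lemma 3.3(b) gives an obstruction, and Lemma 3.3(a) makes its prices strictly increasing. By Lemma 4.4, the targets are not achievable.

Let $m=\infty$, and suppose that a possibly randomized algorithm meets the targets for all predictions. Take any finite $n\le N$ and any feasible point of (7). Discard each label $i$ with $z_i=z_{i+1}$, whose term is zero, and append label $1$ at price $Z$. This gives a ladder, and the objective of (7) equals

$$\sum_{t=1}^q h_{i_t}(y_t)\Big(\frac1{y_t}-\frac1{y_{t+1}}\Big).$$

By (10) and (11), this is at most $1$. Hence $B_N\le1$. ∎

**Proof of Theorem 4.2.** Suppose that Algorithm 1 overdraws under the exact rule. Theorem 3.2 and Lemma 3.3(a) give an obstruction with strictly increasing prices whose label–price pairs occur in the run. A label $j\le k$ occurs only at the price $P_j$, so the given predictions match this ladder. By Lemma 4.4, no deterministic algorithm meets the targets for them. ∎

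## 5 Numerical illustrations

The values below are evaluations of the formulas for one-way trading. The first table gives the optimal consistency from (8) for one prediction, $\theta=5$ and $\gamma=2$. Its last column is the guarantee of [5].

| Horizon $N$ | 2 | 4 | $\infty$ |
|---|---|---|---|
| Optimal $\eta$ | 1.111 | 1.203 | 1.341 |

The second table takes $\theta=100$ and $N=\infty$. The optimal ratio without predictions is about $3.63$.

| Number of predictions $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Optimal common consistency | 1 | 1.82 | 2.29 | 2.58 |
| Best robustness at that consistency | 100 | 18.18 | 9.43 | 7.13 |

## 6 Concluding remarks

The curves of Sun et al. are sections of a region that can be described exactly for any number of predictions, any horizon and any lot size. For a divisible asset, one ordering of the predictions determines the region, and arbitrary trading strategies are no harder to follow than point predictions.

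Two limitations remain. Theorem 3.7 averages several runs and therefore needs divisibility, so with finitely many lots our result covers only advisors who sell everything at one step. We also assume that there are no switching costs or limits on the sale per step. We do not know whether a single worst order persists under those constraints.

## Appendix A: Technical proofs

### A.1 Proof of Theorem 3.2

List the steps with positive requests, up to the first step at which the total exceeds $1$. There are at most $N$ of them. Their labels are distinct and their prices lie in $(0,Z]$.

If $\delta>0$, minimality of each request gives $r_t-\delta z_t<h_{i_t}(z_t)$, which is (4). The total is at least $1+\delta$, and it was at most $1$ before the last request. Reduce the last amount so that the total equals $1+\delta$. This preserves (4).

If $\delta=0$, minimality gives $r_t=h_{i_t}(z_t)>0$. Divide all amounts by their total, which exceeds $1$. The amounts now sum to $1$, and every $r_t$ has strictly decreased, so (4) holds. ∎

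### A.2 Proof of Lemma 3.3

(a) If $z_t\ge z_{t+1}$, delete entry $t$ and add $x_t$ to $x_{t+1}$. The total amount is unchanged, and no remaining entry has its cumulative sum $r$ increased. Repeat until the prices are strictly increasing.

(b) With $r_0=0$, inequality (4) is equivalent to

$$(a_{i_t}+\delta-x_t)\,z_t>r_{t-1}+d_{i_t}. \tag{12}$$

The right side is nonnegative, so the amounts of an obstruction are admissible. Induction on $t$ gives $z_t>\zeta_t$ and $r_t\ge\rho_t$. Thus $H(\pi,x)<z_n\le Z$.

Conversely, let $x$ be admissible with $H(\pi,x)<Z$. Run (5) with $\varepsilon>0$ added to every numerator. The resulting prices are positive and satisfy (12). By continuity, the last one is below $Z$ for small $\varepsilon$. ∎

Inequality (12) also shows that the last price of an obstruction can always be raised to $Z$.

### A.3 Proof of Lemma 3.4

**Step 1: sorting all entries but the last.** Apply Lemma 3.3(a), so that every price is at most $Z$. If $m<\infty$, also delete the entries with amount zero, leaving at most $m+1$ entries.

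Replace each label by its rank among the labels present. Labels only decrease, and $h_1\ge h_2\ge\cdots$ on $[0,Z]$, so (4) is preserved.

If $m<\infty$, extend the list to length $\min\{N,m+1\}$ by placing the next unused labels at the front, with amount zero and prices large enough for (4). If $m=\infty$, the list already has at least two entries, since a single entry would require $h_1(z)>z$ for some $z\le Z$. In both cases, the labels now form a permutation of $1,\dots,n$.

In (5), an entry with label $i$ and amount $x$ acts on $\rho$ by the increasing map

$$\rho\mapsto\lambda\rho+(\lambda-1)d_i,\qquad \lambda=\frac{a_i+\delta}{a_i+\delta-x}\ge1 .$$

Take two entries with parameters $(\lambda,d)$ and $(\lambda',d')$. The result of applying them in this order, minus the result of the reverse order, is

$$(\lambda-1)(\lambda'-1)(d-d').$$

Hence sorting the first $n-1$ entries by increasing label, with each amount attached to its label, does not increase $\rho_{n-1}$ or $H$. By Lemma 3.3(b), there is an obstruction with label list $\pi_{n,\ell}$ for some $\ell$. This proves (a).

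When $m=\infty$, Step 1 keeps the last entry last, and keeps its label if that label is $1$. To prove (b), it therefore suffices to find any obstruction that ends with label $1$ and apply Step 1 again.

**Step 2: exchanging the ends.** Let $\delta=0$, and take an obstruction with label list $\pi_{n,\ell}$, where $\ell\ne1$. Its first label is $1$. Raise its last price to $Z$ and put $s=r_1$.

If $s=0$, delete the first entry and change the last label to $1$. This is the required obstruction.

Assume now that $s>0$. For $i\in\{1,\ell\}$, put

$$c_i=\frac{a_is}{s+d_i}>0,\qquad e_i=\frac{h_i(Z)-r_{n-1}}Z .$$

A first entry with label $i$, amount $x>0$ and price $s/x$ satisfies (4) exactly when $x<c_i$. Substituting such an entry leaves $r_1,\dots,r_{n-1}$ unchanged. A last entry with label $i$, amount $x$ and price $Z$ satisfies (4) exactly when $x<e_i$. In particular,

$$0<x_1<c_1,\qquad 0\le x_n<e_\ell\le e_1 .$$

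Define

$$Q=(1+\sigma Z)(s+d_1)(s+d_\ell)-Zs(1+\sigma s).$$

From $a_i=1-\sigma d_i$ we obtain

$$e_1-e_\ell=\frac{(d_\ell-d_1)(1+\sigma Z)}Z,\qquad c_1-c_\ell=\frac{(d_\ell-d_1)\,s(1+\sigma s)}{(s+d_1)(s+d_\ell)},$$

and hence

$$(c_\ell+e_1)-(c_1+e_\ell)=\frac{(d_\ell-d_1)\,Q}{Z(s+d_1)(s+d_\ell)}. \tag{13}$$

Also put $e'=(h_1(Z)-s)/Z$. Since $s\le r_{n-1}$, we have $e'\ge e_1>0$. Moreover,

$$c_\ell+e'-1=\frac{Zs(1-\sigma d_\ell)-(s+d_1+\sigma Zd_1)(s+d_\ell)}{Z(s+d_\ell)}=\frac{-Q}{Z(s+d_\ell)}. \tag{14}$$

**Case I: $Q\ge0$.** By (13), the number $\mu=(x_1+x_n)/(c_\ell+e_1)$ lies in $(0,1)$. Replace the first and last entries by

$$\Big(\ell,\ \mu c_\ell,\ \frac{s}{\mu c_\ell}\Big)\qquad\text{and}\qquad(1,\ \mu e_1,\ Z).$$

The total amount is unchanged and every inequality (4) holds.

**Case II: $Q<0$.** By (14), the number $\mu=1/(c_\ell+e')$ lies in $(0,1)$. The two entries

$$\Big(\ell,\ \mu c_\ell,\ \frac{s}{\mu c_\ell}\Big),\qquad(1,\ \mu e',\ Z)$$

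have total amount $1$ and satisfy (4), so they form an obstruction.

In both cases the obstruction ends with label $1$. ∎

### A.4 Proof of Theorem 3.5

If the algorithm overdraws, Theorem 3.2 and Lemmas 3.4(a) and 3.3(b) give $Z^*<Z$. This proves the guarantee.

To compute $Z^*$, fix $\ell$. Both $\rho_t$ and $\zeta_t$ increase with $\rho_{t-1}$. It therefore suffices to store the least attainable $\rho_t$ for each position $t<n$ and each number of lots used, from $0$ to $m+1$. The last amount is then determined by the total. This gives $O(nm)$ states with $O(m)$ transitions each. Labels above $k$ have identical parameters, so at most $k+1$ values of $\ell$ need to be examined. ∎

### A.5 Proof of Theorem 3.6

Suppose that the algorithm overdraws. By Theorem 3.2 and Lemma 3.4(b), there is an obstruction with label list $(2,\dots,n,1)$ and $n\le N$. Raise its last price to $Z$ and apply Lemma 3.3(a). We obtain prices $y_1<\dots<y_q=Z$ and labels $2\le i_1<\dots<i_{q-1}\le n$, followed by $i_q=1$. By (4) and (11),

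$$\sum_{t=1}^q h_{i_t}(y_t)\Big(\frac1{y_t}-\frac1{y_{t+1}}\Big)>\sum_{t=1}^q r_t\Big(\frac1{y_t}-\frac1{y_{t+1}}\Big)=\sum_{t=1}^q x_t=1 .$$

Give each deleted label the price of the next surviving label in the order $(2,\dots,n,1)$. This defines a feasible point of (7). The deleted labels contribute zero, so its objective value is the left side above. Hence $B_N\ge B_n>1$, contrary to the hypothesis. ∎

### A.6 Proof of Theorem 3.7

Following [1], we view a fractional strategy as a distribution over stopping times. For $u\in(0,1]$, let

$$\tau_j(u)=\min\Big\{t:\sum_{s\le t}y_{j,s}\ge u\Big\}.$$

Whether $\tau_j(u)=t$ is known at step $t$, and the set of such $u$ has length $y_{j,t}$.

For each $u$, simulate Algorithm 1 with expert $j$ signalling at $\tau_j(u)$. At each step, sell the average over $u$ of the simulated sales. This is a finite computation, since by step $t$ the advisors' partial sums cut $(0,1]$ into at most $kt+1$ intervals, on each of which the simulations agree.

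By Theorem 3.6, every simulation sells exactly one unit and satisfies (3). The average therefore sells one unit and earns at least $V/\gamma$. For each $j$, it also earns at least

$$\frac1{\eta_j}\int_0^1v_{\tau_j(u)}\,du=\frac{\mathrm{ADV}_j}{\eta_j}.\qquad∎$$

### A.7 Proof of Corollary 3.8

By Theorem 4.1, it suffices to compute $B_N$. We take $N$ finite. The case $N=\infty$ follows by taking suprema, because $\Lambda_n(y)$ increases to $\ln y$ for $y\ge1$. We use two observations.

First, suppose that $0<b\le Z$ and $h_2(b)=0$. Replacing every $z_i$ in (7) by $\max\{z_i,b\}$ does not decrease the objective. A term with $z_i\ge b$ is unchanged. Any other term is the product of a nonpositive factor and a nonnegative weight, and both move toward zero. We may thus assume $z_2\ge b$, set $z_1=b$, and add the zero term $h_2(z_1)(1/z_1-1/z_2)$ to the sum.

Second, for $0<y_0\le\dots\le y_p$ and $a>0$, the AM–GM inequality applied to the ratios $y_t/y_{t+1}$ gives

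$$\sum_{t=0}^{p-1}(ay_t-d)\Big(\frac1{y_t}-\frac1{y_{t+1}}\Big)\le a\Lambda_p\Big(\frac{y_p}{y_0}\Big)-d\Big(\frac1{y_0}-\frac1{y_p}\Big), \tag{15}$$

with equality for a geometric progression.

(a) Here $b=\gamma-1$ and $d_2/b=a_2$. Applying (15) to all $N$ terms gives

$$B_N=\frac1\gamma\Lambda_N\Big(\frac Zb\Big)+\frac{h_1(Z)-h_2(Z)}Z,$$

which is the left side of (8).

(b) Here $b=\eta-1$. Fix $z=z_{k+1}\in[b,Z]$, and apply (15) separately to the first $k$ terms and the remaining $N-k$ terms. The largest objective value for this $z$ is

$$\frac1\eta\Lambda_k\Big(\frac zb\Big)-d_1\Big(\frac1b-\frac1z\Big)+\frac1\gamma\Lambda_{N-k}\Big(\frac Zz\Big)-d_{k+1}\Big(\frac1z-\frac1Z\Big)+a_1-\frac{d_1}Z .$$

Since $d_1/b=a_1$ and $d_{k+1}-d_1=1/\eta-1/\gamma$, this equals $f(z)$. ∎

### A.8 Proof of Corollary 3.9

The value $f(Z)=\Lambda_k(Z/(\eta-1))/\eta$ decreases strictly from $k$ to $0$ as $\eta$ runs over $(1,\theta]$. So $\alpha_k$ is well defined, and $\eta\ge\alpha_k$ is necessary. The target $\eta=1$ is excluded because it implies every larger target.

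Let $\eta=\alpha_k$, so that $f(Z)=1$, and put

$$w=\Big(\frac{\eta-1}Z\Big)^{1/k}=1-\frac\eta k .$$

Each of the three signed terms in (9) is concave in $\ln z$. Hence $f\le1$ on $[\eta-1,Z]$ if and only if

$$0\le Zf'(Z)=\frac w\eta-\frac1\gamma+\frac1Z\Big(\frac1\eta-\frac1\gamma\Big).$$

This is equivalent to $\gamma\ge\theta\eta/(1+Zw)=\gamma_k$. Since $(\eta-1)/Z\le w\le1$, we have $\eta\le\gamma_k\le\theta$. Thus $(\alpha_k,\gamma_k)$ is a valid and achievable choice of targets.

Finally, $\alpha_k<k$ implies $w\to0$ as $\theta\to\infty$. It follows that $\alpha_k\to k$, that $w\sim((k-1)/\theta)^{1/k}$, and that $Zw\to\infty$. Therefore $\gamma_k\sim k/w$, as claimed. ∎

### A.9 Proof of Corollary 3.10

Since $\gamma=\theta$, we have $h_i\le0$ on $[0,Z]$ for $i\ge3$. The term $i=2$ in (7) is at most $\max\{0,\,h_2(z_2)(1/z_2-1/Z)\}$. Hence $B_N=B_2$. By AM–GM,

$$B_2=\sup_{0<z\le Z}\Big(a_2+\frac{d_2}Z-\frac{d_2}z-\frac{a_2z}Z\Big)+\frac{h_1(Z)}Z=\Big(\sqrt{a_2}-\sqrt{d_2/Z}\Big)^2+1-\frac{\theta d_1}Z .$$

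The supremum is attained at $z=\sqrt{(\eta_2-1)Z}\le Z$, or approached as $z\downarrow0$ when $\eta_2=1$.

Put $A_i=\arccos\eta_i^{-1/2}$ and $C=\arccos\theta^{-1/2}$. Then $a_i=\cos^2A_i$, $d_i=\sin^2A_i$ and $Z/\theta=\sin^2C$, so

$$\frac Z\theta\,(B_2-1)=\sin^2(C-A_2)-\sin^2A_1 .$$

Both $C-A_2$ and $A_1$ lie in $[0,\pi/2)$. Therefore $B_2\le1$ if and only if $A_1+A_2\ge C$, and Theorem 4.1 completes the proof. ∎
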